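# OPTIMAL TESTS OF LINEAR HYPOTHESES WITH UNKNOWN VARIANCE BY SELECTION AMONG HARMONIC MODELS

Claude

*Autonomous unpublished manuscript*

We study tests of the hypothesis that the mean of a Gaussian vector with unknown variance lies in a given linear space. Baraud, Huet and Laurent combined Fisher tests over a collection of subspaces and gave a sufficient condition for high power. We replace the subspaces by families of harmonic polynomials and prove a nonasymptotic power bound with explicit constants. This bound is optimal for every set of alternatives, in every dimension and at every signal-to-noise ratio: if any test detects a set with small errors, then a suitable collection of models satisfies our condition on a numerical multiple of that set. The earlier condition can miss the optimum by a power of the sample size, whatever subspaces are used. We also find the minimax rates over $l_p$-bodies in the range of low smoothness that Baraud, Huet and Laurent left open.

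## 1. Introduction.

Suppose that one observes

$$Y=f+\sigma\varepsilon,$$

where $\varepsilon$ is a standard Gaussian vector of $\mathbb R^n$ and both $f\in\mathbb R^n$ and $\sigma>0$ are unknown. We want to test "$f\in V$", where $V$ is a linear space of codimension $N\ge2$. We identify $V^\perp$ with $\mathbb R^N$ and describe an alternative by $\theta=\Pi_{V^\perp}f/\sigma$, where $\Pi_W$ is the orthogonal projector onto $W$.

Baraud, Huet and Laurent (2003), hereafter BHL, take subspaces $S_m\subset V^\perp$ of dimensions $D_m$ and perform a Fisher test of level $\alpha_m$ for each of them, the overall level being $\alpha$. Their Theorem 1 gives power at least $1-\beta$ on the set $\mathcal F(\beta)$ of those $\theta$ such that, for some $m$,

$$|\Pi_{S_m}\theta|^2\ge\Lambda_1|\theta-\Pi_{S_m}\theta|^2+\Lambda_2\sqrt{D_m\log\frac2{\alpha_m\beta}}+\Lambda_3\log\frac2{\alpha_m\beta}.\tag{1}$$

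The $\Lambda_i$ are explicit and depend on $m$. BHL deduce nearly optimal rates for smooth alternatives and leave open the optimality of their rates for rough ones. Our purpose is to replace (1) by a condition that is optimal, up to a numerical factor on $\theta$, for every set of alternatives.

When $\sigma$ is known, minimax rates over classical sets are given by Baraud (2002) and Ingster and Suslina (2003). Arbitrary sets were treated only recently. Abdalla, Paouris and Vershynin (2026) bounded the detection radius from below through the correlations between alternatives, and matched this bound for regular sets. Zheng and Wang (2026) showed that the optimized second moment bound is tight for every set up to a factor 2 on the amplitude. Nagda and Wein (2026) turn weak tests into strong ones in certain Gaussian models at the cost of a larger signal.

These results do not settle the present problem. With known variance, every $\theta$ with $|\theta|^2\gg\sqrt N$ is detected through $|\Pi_{V^\perp}Y|$. With unknown variance, a Gaussian prior on $\theta$ of any size reproduces the null hypothesis exactly, so the whole range $|\theta|^2\gg\sqrt N$ has to be described. The results we know in that range concern particular sets. For instance, Ingster, Tsybakov and Verzelen (2010) treat sparse regression, and Carpentier and Verzelen (2019) use fourth moments to detect sparse vectors.

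Several ingredients of our approach come from earlier work. Spherical harmonics are classical in tests of uniformity [Giné (1975)]. Our statistic adds to a polynomial all its derivatives. This is suggested by Kane's (2012) principle that a polynomial of a Gaussian vector is seldom much smaller than its gradient. The use of an element of least norm in Corollary 1 is standard, and the same duality appears in Zheng and Wang (2026). The lower bounds of Section 4.2 use moment matching as in Wang, Brown, Cai and Levine (2008) and Carpentier and Verzelen (2019).

Section 2 defines the test. Section 3 gives the power bound, its optimality and the comparison with (1). Section 4 deals with rates of testing. The proofs occupy Sections 5–9.

We end this section with some notation. The Euclidean norm is $|\cdot|$, the uniform law on the unit sphere of $\mathbb R^N$ is $\mu$, and $\|\cdot\|$ is the norm of $\mathbb L^2(\mu)$. From now on $\varepsilon$ is standard Gaussian in $\mathbb R^N$. We set

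$$U=\frac{\Pi_{V^\perp}Y}{|\Pi_{V^\perp}Y|},\qquad z(\theta)=\frac{\theta}{\sqrt{|\theta|^2+N}}.$$

The law $\mathbb P_\theta$ of $U$ is that of $(\theta+\varepsilon)/|\theta+\varepsilon|$. It has a bounded density $\ell_\theta$ with respect to $\mathbb P_0=\mu$.

Let $\mathcal H_l$ be the space of homogeneous harmonic polynomials of degree $l$, and $Z_l$ its reproducing kernel in $\mathbb L^2(\mu)$. We use the following facts [Axler, Bourdon and Ramey (2001), Chapter 5]. The space $\mathbb L^2(\mu)$ is the orthogonal sum of the $\mathcal H_l$. For $h\in\mathcal H_l$ and unit vectors $x,x'$,

$$\|\nabla h\|^2=l(2l+N-2)\|h\|^2,\qquad |Z_l(x,x')|\le\dim\mathcal H_l\le2^{N+l},\qquad h(x)^2\le2^{N+l}\|h\|^2.\tag{2}$$

The letters $c,C$ denote positive constants that may change from line to line. They are numerical unless otherwise stated.

## 2. The testing procedure.

### 2.1. Description of the procedure.

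A *model* consists of an integer $k\ge1$ and a nonzero map $H:\mathbb R^N\to\mathbb R^D$ whose coordinates are harmonic polynomials of degree at most $k$. They need not be homogeneous. We put

$$\lambda_k=2k(2k+N-2),\qquad H^\star(x)=\Big(\sum_{j=0}^k\lambda_k^{-j}|\nabla^jH(x)|^2\Big)^{1/2},$$

where $|\nabla^jH|^2=\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}H|^2$.

Fix $\alpha\in]0,1[$ and a finite or countable collection of models $\{(k_m,H_m),m\in\mathcal M\}$. The test rejects when

$$T_\alpha=\sup_{m\in\mathcal M}\{H_m^\star(U)-t_m\}$$

is positive. The thresholds $t_m>0$ must satisfy

$$\mathbb P_0(T_\alpha>0)\le\alpha.\tag{3}$$

Two choices parallel those of BHL.

**P1.** Given weights $w_m>0$, take $t_m=tw_m$, where $t$ is the $1-\alpha$ quantile of $\sup_mH_m^\star/w_m$ under $\mu$, assumed finite.

**P2.** Given $\alpha_m>0$ with $\sum_m\alpha_m\le\alpha$, take $t_m=\|H_m\|\sqrt{2/\alpha_m}$.

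### 2.2. Behavior under the null hypothesis.

When $f\in V$, the law of $U$ is $\mu$ for every $\sigma$. Hence (3) means that the test has level $\alpha$. Procedure P1 satisfies (3) by definition. For P2, (3) follows from Markov's inequality and the next lemma.

**LEMMA 1.** *Let $(k,H)$ be a model and $h_l$ the homogeneous part of degree $l$ of $H$. Then*

$$\|H^\star\|^2-\|H\|^2\le\sum_{l=1}^k\frac lk\|h_l\|^2\le\|H\|^2.$$

### 2.3. Connection with Fisher tests and model selection.

A harmonic polynomial $h$ satisfies $\mathbb Eh(x+\sigma\varepsilon)=h(x)$ for all $\sigma$, so the unknown variance does not bias it. The Fisher statistic of a space $S$ is an increasing function of $|\Pi_SU|^2-|U|^2\dim(S)/N$, which is a harmonic polynomial of degree 2. Our procedure allows all degrees.

If the coordinates of $H_m$ form an orthonormal basis of a space of harmonic polynomials, then $\|H_m\|^2$ is the dimension $D_m$ of that space. In this case P2 rejects when the criterion $2\log H_m^\star(U)$ exceeds the penalty $\log(2D_m/\alpha_m)$ for some $m$.

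One model of degree 4 will be used twice. For a set $I$ of $J\ge2$ coordinates, let

$$K_I(y)=\frac1J\Big[\sum_{i\in I}y_i^4-\frac3{J+2}\Big(\sum_{i\in I}y_i^2\Big)^2\Big].$$

Its Laplacian vanishes. At $y=\varepsilon$, the second term in the bracket is the conditional expectation of the first given $\sum_I\varepsilon_i^2$. Therefore $\mathbb EK_I(\varepsilon)^2\le\operatorname{Var}(\varepsilon_1^4)/J=96/J$.

## 3. The power of the test.

For $\beta\in]0,1[$, $\theta\in\mathbb R^N$ and $m\in\mathcal M$, define

$$\delta(\theta,m)=\frac{\lambda_{k_m}}{|\theta|^2+N},\qquad \Delta(\theta,m)=\frac{\delta(\theta,m)}2+2\sqrt{\delta(\theta,m)}\Big(1+\sqrt{2\log(1/\beta)}\Big).$$

Our main result has two parts. The first is a power bound valid for every collection.

**THEOREM 1.** *We have $\mathbb P_\theta(T_\alpha>0)\ge1-\beta$ for all $\theta$ in*

$$\mathcal G(\beta)=\big\{\theta\in\mathbb R^N:\ H_m^\star(z(\theta))>t_m\,e^{\Delta(\theta,m)}\text{ for some }m\in\mathcal M\big\}.$$

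*More precisely, for all $\theta$ and $m$, each of the two inequalities*

$$-\Delta(\theta,m)\le\log\frac{H_m^\star(U)}{H_m^\star(z(\theta))}\le\Delta(\theta,m)\tag{4}$$

*holds with $\mathbb P_\theta$-probability at least $1-\beta$.*

**COMMENT.** Suppose that $H_m$ is homogeneous of degree $k=k_m$ and that P2 is used. Then $\delta(\theta,m)\le2k^2$ and $\|H_m\|^2\le N^{-k}\mathbb E|H_m(\varepsilon)|^2$. Since $H_m^\star\ge|H_m|$, we have $\theta\in\mathcal G(\beta)$ whenever

$$|H_m(\theta)|^2>\frac{C(k,\beta)}{\alpha_m}\Big(1+\frac{|\theta|^2}N\Big)^k\,\mathbb E|H_m(\varepsilon)|^2.\tag{5}$$

No variance under the alternative has to be computed.

The second part shows that the sets $\mathcal G(\beta)$ capture every statistic whose mean moves under the alternative. Let $g\in\mathbb L^2(\mu)$ have mean 0 and norm 1. Write $g=\sum_{l\ge1}g_l$ with $g_l\in\mathcal H_l$, and let $G_j=g_1+\dots+g_j$. The *collection generated by $g$* is

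$$H_m=m^{-1/2}(G_m,\dots,G_{2m-1}),\qquad k_m=2m,\qquad t_m=6/\sqrt\alpha,\qquad m\in\{1,2,4,\dots\},$$

where the maps that vanish identically are omitted.

**THEOREM 2.** *There are numerical constants $\gamma_0$ and $C_0$ such that the following holds for all $N\ge2$, $\alpha$, $\beta$ and $g$. The collection generated by $g$ satisfies (3). Moreover, $\gamma\theta\in\mathcal G(\beta)$ for every $\gamma\ge\gamma_0$ and $\theta\in\mathbb R^N$ such that*

$$|\mathbb E_\theta g(U)|>\frac{C_0}{\sqrt{\alpha\beta}}\min\Big\{1,\frac{|\theta|^2}N+\frac1{\gamma^2}\Big\}^{1/8}.\tag{6}$$

We can now compare our procedure with all tests. Call a nonempty set $\Theta\subset\mathbb R^N$ *$(a,b)$-detectable* if some test based on $Y$, possibly randomized, has the following two properties. It rejects with probability at most $a$ for all $f\in V$ and $\sigma>0$. It rejects with probability at least $1-b$ whenever $\Pi_{V^\perp}f/\sigma\in\Theta$. Set

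$$\chi^2(\Theta)=\inf_\pi\Big\|\int\ell_\theta\,d\pi(\theta)-1\Big\|^2,$$

where $\pi$ ranges over the finitely supported probabilities on $\Theta$.

**COROLLARY 1.** *Let $\Theta$ be any nonempty subset of $\mathbb R^N$.*

(i) *If $\Theta$ is $(a,b)$-detectable, with $a>0$ and $a+b<1$, then $\chi^2(\Theta)\ge(1-a-b)^2/a$.*

(ii) *If $\chi^2(\Theta)>C_0^2/(\alpha\beta)$, there is a collection satisfying (3) such that $\gamma\Theta\subset\mathcal G(\beta)$ for all $\gamma\ge\gamma_0$. In particular, this is so whenever $\Theta$ is $(c_0\alpha\beta,1/2)$-detectable, where $c_0>0$ is numerical.*

(iii) *For each $\eta>0$ there is $\gamma_1=\gamma_1(\alpha,\beta,\eta)$ with the following property. If $\chi^2(\Theta)\ge\eta$ and $|\theta|^2\le N/\gamma_1^2$ on $\Theta$, there is a collection satisfying (3) such that $\gamma\Theta\subset\mathcal G(\beta)$ for all $\gamma\ge\gamma_1$.*

**COMMENTS.** Part (ii) puts no restriction on $\Theta$. The set may be unbounded, or a union of many classes, each at its own separation distance. Adaptive tests are therefore included in the comparison. By (i) and (iii), when the signal is smaller than the noise, the competing test only needs a power exceeding its level by a fixed amount.

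Part (ii) applies to the Bonferroni test of BHL with levels $c_0\beta\alpha_m$. For fixed $\beta$, and under their condition $(\mathrm H_{\mathcal M})$, it gives a collection for which $\mathcal G(\beta)$ contains the set (1) with other constants. To keep their constants, one can run both procedures at level $\alpha/2$.

The constant $\gamma_0$ produced by our proof is very large, and we have not tried to optimize it. The collection in Corollary 1 depends on $\Theta$, and we make no claim about the cost of computing it. The tests in Proposition 1 and Corollary 3 below are explicit.

The next result shows that no choice of subspaces gives (1) the optimality property of Corollary 1.

**PROPOSITION 1.** *Let $\alpha\le1/2$ and $\Theta_b=\{-b,b\}^N$.*

(i) *There is a numerical $b_0>0$ such that, for $0<b\le b_0$, no choice of $\{S_m,\alpha_m\}$ for which the test of BHL has level $\alpha$ satisfies $\Theta_b\subset\mathcal F(\beta)$.*

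(ii) *For the single model $K_{\{1,\dots,N\}}$ with P2 and $\alpha_m=\alpha$, we have $\Theta_b\subset\mathcal G(\beta)$ whenever $N\ge C(\alpha,\beta)$ and $b\ge C(\alpha,\beta)N^{-1/8}$.*

On this union of lines, (1) thus needs $|\theta|^2$ of order at least $N$, whereas Theorem 1 needs only $N^{3/4}$. The latter order is optimal by Lemma 3 below. With known variance, the order $N^{1/2}$ would suffice.

## 4. Rates of testing.

Throughout this section, $\alpha+\beta<1$.

### 4.1. Cones and unions of linear spaces.

Let $\mathcal C$ be a nonempty set of unit vectors, for instance those of $\bigcup_mS_m$. Let $\rho(\mathcal C)\in[0,\infty]$ be the infimum of the $\rho$ for which $\{rx:x\in\mathcal C,\ r\ge\rho\}$ is $(\alpha,\beta)$-detectable. With $\pi$ ranging over the finitely supported probabilities on $\mathcal C$, set

$$A_l(\pi)=\iint Z_l(x,x')\,d\pi(x)\,d\pi(x')\ge0,\qquad\kappa(\mathcal C)=\inf_\pi\sup_{l\ge1}A_l(\pi)^{1/l}.$$

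**COROLLARY 2.** *There are constants $c,C$ depending only on $\alpha,\beta$ such that, for all $N$ and $\mathcal C$,*

$$c\,\frac N{\kappa(\mathcal C)\vee1}\le\rho^2(\mathcal C)\wedge N\le C\,\frac N{\kappa(\mathcal C)\vee1}.$$

The kernel $Z_l$ is a Gegenbauer polynomial in $\langle x,x'\rangle$. It replaces the power $\langle x,x'\rangle^l$ that appears in the known-variance formula of Abdalla, Paouris and Vershynin (2026) and Zheng and Wang (2026).

### 4.2. The truncated Gaussian sequence model.

As in BHL, take $V=\{0\}$, $\sigma^2=\tau^2/n$ with $\tau$ unknown, and

$$\mathcal E_{p,s}(R)=\Big\{f\in\mathbb R^n:\sum_{i=1}^ni^{ps}|f_i|^p\le R^p\Big\},\qquad s>(1/2-1/p)_+.$$

Put $\bar s=s+1/p-1/2$. The range left open by BHL is $(p\wedge2)\bar s<1/2$. Define

$$v_n=\begin{cases}n^{-2\bar s},&\text{if }p\ge2\text{ or }\bar s\le1/8,\\ n^{-(4p\bar s+2-p)/(8-2p)},&\text{if }p<2\text{ and }\bar s>1/8.\end{cases}$$

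Let $I=\{i:n/2<i\le n\}$ and let $J$ be its cardinality. We use P2 with $\alpha_1=\alpha_2=\alpha/2$ and the two models, of degrees 2 and 4,

$$H_1(y)=\frac{|y|^2}n-\frac1J\sum_{i\in I}y_i^2,\qquad H_2=K_I.$$

This test does not depend on $p$, $s$, $R$ or $\tau$.

**COROLLARY 3.** *Assume that $(p\wedge2)\bar s\le1/2$. There are $c$, $C$ and $n_0$, depending on $\alpha,\beta,p,s,R,\tau$, such that the following holds for $n\ge n_0$.*

(i) *The above test has power at least $1-\beta$ at every $f\in\mathcal E_{p,s}(R)$ with $|f|^2\ge Cv_n$.*

(ii) *Every test that has level $\alpha$ for all values of the variance has power less than $1-\beta$ at some $f\in\mathcal E_{p,s}(R)$ with $|f|^2\ge cv_n$.*

**COMMENTS.** In the open range, Corollary 2 of BHL gives the squared rate $n^{-2\bar s}$ for $p\ge2$, which is therefore optimal. For $p<2$ it gives $n^{-p\bar s}(\log n)^{1-p/2}$. This exceeds $v_n$ by a power of $n$ throughout the open range, because $2\bar s>p\bar s$ and

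$$\frac{4p\bar s+2-p}{8-2p}-p\bar s=\frac{(2-p)(1-2p\bar s)}{8-2p}>0.$$

BHL also ask whether their rate $n^{-s}$ over Hölder balls with $s<1/4$ is optimal in the functional regression model. For the design $x_i=i/n$ it is. This follows from the construction of Wang, Brown, Cai and Levine (2008), as we check at the end of Section 8.

## 5. Proof of Theorem 1.

Fix $\theta$ and $m$, and write $H$, $\lambda$, $\delta$, $z$ for $H_m$, $\lambda_{k_m}$, $\delta(\theta,m)$, $z(\theta)$. Let $F=(\lambda^{-j/2}\nabla^jH)_{j\ge0}$, so that $H^\star=|F|$.

The coordinates of $F$ are harmonic, and one of them is a nonzero constant. Hence $\psi=\log|F|$ is smooth on $\mathbb R^N$. Shifting the index $j$ gives $|\nabla F|^2\le\lambda|F|^2$. Since $\partial_i\psi=\langle F,\partial_iF\rangle/|F|^2$ and $F$ is harmonic,

$$|\nabla\psi|^2\le\frac{|\nabla F|^2}{|F|^2}\le\lambda,\qquad\sum_i\partial_i^2\psi=\frac{|\nabla F|^2}{|F|^2}-2|\nabla\psi|^2\in[-\lambda,\lambda].\tag{7}$$

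Let $X=\theta+\varepsilon$, $U=X/|X|$ and $\omega^2=|\theta|^2+N=\mathbb E|X|^2$. Then $X/\omega=z+\varepsilon/\omega$ and $|U-X/\omega|=\big||X|-\omega\big|/\omega$. As $\psi$ is $\sqrt\lambda$-Lipschitz, we have $W_-\le\psi(U)\le W_+$, where

$$W_\pm=\psi(z+\varepsilon/\omega)\pm\sqrt\delta\,\big||X|-\omega\big|.$$

By the heat equation and (7), the derivative of $t\mapsto\mathbb E\psi(z+\sqrt t\,\varepsilon)$ lies in $[-\lambda/2,\lambda/2]$. Thus $|\mathbb E\psi(z+\varepsilon/\omega)-\psi(z)|\le\delta/2$. Also,

$$\mathbb E\big||X|-\omega\big|\le\frac{\mathbb E\big||X|^2-\omega^2\big|}\omega\le\frac{\sqrt{2N+4|\theta|^2}}\omega\le2.$$

It follows that $|\mathbb EW_\pm-\psi(z)|\le\delta/2+2\sqrt\delta$.

Finally, $W_+$ and $W_-$ are $2\sqrt\delta$-Lipschitz functions of $\varepsilon$. By Gaussian concentration, a deviation of either one from its mean by more than $2\sqrt{2\delta\log(1/\beta)}$ in a given direction has probability at most $\beta$. This proves (4). The assertion on $\mathcal G(\beta)$ follows from the left inequality in (4). ∎

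## 6. Proof of Theorem 2.

We need the following lemma, proved in Section 9.

**LEMMA 2.** *For $r>0$ and $l\ge1$ there is $b_l=b_l(r)>0$ such that $\mathbb E_{rx}h(U)=b_lh(x)$ for all $h\in\mathcal H_l$ and all unit vectors $x$. These numbers satisfy*

$$b_l\le\Big(\frac{r^2}{r^2+N+l-2}\Big)^{l/2},\tag{8}$$

$$0\le b_l-b_{l+1}\le\frac{3l+N}{2r^2}\Big(\frac{r^2}{r^2+N+l-3}\Big)^{l/2},\tag{9}$$

$$b_l\ge\Big(\frac{r^2}{3eN}\Big)^{l/2}\quad\text{if }l\le N\text{ and }r^2\le N.\tag{10}$$

In this section $m$ always ranges over the powers of 2.

*Step 1. The collection satisfies (3).*

Let $Q_tg=\sum_le^{-lt}g_l$. This is the Poisson semigroup of the sphere, which consists of self-adjoint Markov operators. For any such operator $Q$, Rota's theorem and Doob's inequality give $\|\sup_j|Q^{2j}g|\|\le2\|g\|$ [Rota (1962); Stein (1970), Chapter IV]. Taking $Q=Q_{2^{-i}}$ and letting $i\to\infty$, we get $\|\sup_m|Q_{1/m}g|\|\le2$.

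On the sphere, $H_m^\star\le|Q_{1/m}g|+B_m+B_m'$, where

$$B_m^2=(H_m^\star)^2-|H_m|^2,\qquad (B_m')^2=\frac1m\sum_{j=m}^{2m-1}(G_j-Q_{1/m}g)^2.$$

The part of degree $l$ of $H_m$ has norm at most $\|g_l\|$. Lemma 1 therefore gives

$$\sum_m\|B_m\|^2\le\sum_l\|g_l\|^2\sum_{m:2m>l}\frac l{2m}\le2.$$

For $m\le j<2m$, the number $|\mathbb 1_{l\le j}-e^{-l/m}|$ is at most $l/m$ if $l\le m$, and at most $2m/l$ if $l>m$. Hence

$$\sum_m\|B_m'\|^2\le\sum_l\|g_l\|^2\Big(\sum_{m\ge l}\frac{l^2}{m^2}+\sum_{m<l}\frac{4m^2}{l^2}\Big)\le\frac{20}3.$$

Consequently $\|\sup_mH_m^\star\|\le2+\sqrt2+\sqrt{20/3}<6$, and Markov's inequality yields (3).

For the remaining steps, let $\gamma\ge4$ and $\theta=rx$ with $|x|=1$. We may assume $r>0$, since (6) fails at $\theta=0$. Put

$$A=r^2+\frac N{\gamma^2},\qquad\rho=\frac r{\sqrt A},\qquad z=z(\gamma\theta)=\rho x,$$

$$y_l=\frac{l+N}{8A},\qquad a_l=l\log(1+y_l),\qquad c_l=b_l(r)\rho^{-l}.$$

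The sequence $(a_l)$ increases, and $2a_l\le a_{2l}\le4a_l$.

*Step 2. For all $l\ge1$,*

$$c_l\le e^{-a_l/2},\qquad|c_l-c_{l+1}|\le C\,\frac{a_l}l\,e^{-a_l/2}.\tag{11}$$

The first bound follows from (8), because $r^2+N+l-2\ge A+(N+l)/8$. Since $\min(1,y)\le\log(1+y)/\log2$, the second one follows if we show that

$$|c_l-c_{l+1}|\le48\min(1,y_l)e^{-a_l/2}.$$

For $y_l\ge1$ this is a consequence of the first bound. Suppose that $y_l<1$. Then $N/\gamma^2<A/2$, so $r^2>A/2$. Moreover,

$$\Big(\frac A{r^2+N+l-3}\Big)^{l/2}\le2e^{-a_l/2}.$$

Indeed, if $N+l\ge4$ the denominator is at least $A+(N+l)/8$. If $(N,l)=(2,1)$, the left side is at most $\sqrt2$ and the right side is at least $\sqrt2$.

Now write

$$c_l-c_{l+1}=\rho^{-l}(b_l-b_{l+1})-(1-\rho)c_{l+1}.$$

By (9), the first term lies between $0$ and $48y_le^{-a_l/2}$. The subtracted term lies between $0$ and $y_le^{-a_l/2}$, because $1-\rho\le1-\rho^2=N/(\gamma^2A)\le y_l$. This proves (11).

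*Step 3. With $M=\lceil16(r^2+N)\rceil$,*

$$|\mathbb E_\theta g(U)|\le\min(1,A/N)^{1/2}+C\sum_{m\le M}a_me^{-a_m/2}|H_m(z)|.\tag{12}$$

Since $\ell_\theta\in\mathbb L^2(\mu)$, we have $\mathbb E_\theta g(U)=\sum_lb_lg_l(x)$. For $l>M$, (2) gives $|g_l(x)|\le2^l$, and (8) gives

$$b_l\le(r^2/l)^{l/2}\le4^{-l}\min(1,A/N)^{1/2}.$$

The terms with $l>M$ thus contribute at most $\min(1,A/N)^{1/2}$.

For the other terms, homogeneity and summation by parts give

$$\sum_{l\le M}b_lg_l(x)=\sum_{l\le M}c_lg_l(z)=\sum_{l<M}(c_l-c_{l+1})G_l(z)+c_MG_M(z).$$

As $y_M\ge2$, we have $c_M\le(a_M/M)e^{-a_M/2}$. Together with (11), this shows that for $m\le l<2m$ the coefficient of $G_l(z)$ is at most $C(a_m/m)e^{-a_m/2}$ in absolute value. By the Cauchy–Schwarz inequality, $\sum_{l=m}^{2m-1}|G_l(z)|\le m|H_m(z)|$. This proves (12).

*Step 4. Conclusion.*

For $m\le M$ we have $y_m\le18(r^2+N)/(8A)\le3\gamma^2$. By concavity of the logarithm,

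$$\delta(\gamma\theta,m)=\frac{4m(4m+N-2)}{\gamma^2A}\le\frac{128\,my_m}{\gamma^2}\le\frac{384\,a_m}{\log(1+3\gamma^2)}.$$

Choose a numerical $\gamma_0\ge4$ such that the right side is at most $a_m/24$ for $\gamma\ge\gamma_0$. With $L=\log(1/\beta)$, the inequalities $2\sqrt\delta\le\delta+1$ and $2\sqrt{2\delta L}\le4\delta+L/2$ give

$$\Delta(\gamma\theta,m)\le6\,\delta(\gamma\theta,m)+1+L/2\le a_m/4+1+L/2.$$

Suppose that $\gamma\theta\notin\mathcal G(\beta)$. Then, for all $m\le M$,

$$|H_m(z)|\le H_m^\star(z)\le6e\,(\alpha\beta)^{-1/2}e^{a_m/4}.$$

Since $a_{2m}\ge2a_m$, the sum $\sum_ma_me^{-a_m/8}$ is bounded by a numerical constant. Therefore

$$\sum_ma_me^{-a_m/4}\le Ce^{-a_1/8}\le C\min(1,A/N)^{1/8}.$$

Inserting these bounds in (12), we obtain $|\mathbb E_\theta g(U)|\le C_0(\alpha\beta)^{-1/2}\min(1,A/N)^{1/8}$ for a numerical $C_0$. This is the negation of (6). ∎

## 7. Proof of Proposition 1.

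On $\Theta_b$ we have $|K_{\{1,\dots,N\}}(\theta)|=b^4(2N-2)/(N+2)\ge b^4/2$. Hence (5) holds if $b^8>C(\alpha,\beta)(1+b^2)^4/N$, which gives (ii).

For (i), suppose that $b\le1$ and $\Theta_b\subset\mathcal F(\beta)$. Fix $\xi\in\{-1,1\}^N$ and an index $m$ such that $b\xi$ satisfies (1). Write $\Pi=\Pi_{S_m}$, $D=D_m$, $D'=N-D$, $L=\log(1/\alpha_m)$ and

$$x=|\Pi\xi|^2/D,\qquad y=|\xi-\Pi\xi|^2/D'.$$

By their definitions in BHL, $\Lambda_1\ge7.5D/D'$ and $\Lambda_3\ge12.5N/D'$. Thus (1) implies

$$x\ge7.5y,\qquad(L+1)\Big(\frac1D+\frac1{D'}\Big)\le b^2x.$$

Since $Dx+D'y=N$, it follows that $x\ge1\ge y$ and $(L+1)/D'\le b^2$. Lemma 1 of BHL bounds the critical value of the Fisher test of index $m$ by

$$1+2\sqrt{\Big(\frac1D+\frac1{D'}\Big)L}+\Big(\frac1D+\frac2{D'}\Big)\frac{D'}2\big(e^{4L/D'}-1\big)\le1+Cbx.$$

Now work under the null hypothesis and condition on the signs of $\varepsilon$ being $\xi$. With $q=2/\pi$, we have $\varepsilon=\sqrt q\,\xi+W$. The coordinates of $W$ are independent and centered, with variance $1-q$ and bounded fourth moments. Therefore:

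- $|\Pi\varepsilon|^2/D$ has mean $qx+1-q$ and variance at most $Cx/D\le Cb^2x^2$;
- $|\varepsilon-\Pi\varepsilon|^2/D'$ has mean $qy+1-q$ and variance at most $C/D'\le Cb^2$.

For small $b$, Chebyshev's inequality shows that with conditional probability at least $3/4$ the Fisher statistic is at least

$$(1-Cb)\frac{qx+1-q}{qy+1-q}\ge(1-Cb)\big(1+q(x-y)\big)\ge(1-Cb)(1+x/2).$$

As $x\ge1$, this exceeds the critical value when $b$ is below a numerical $b_0$. The argument applies to every $\xi$, so the test of BHL rejects a true null hypothesis with probability at least $3/4$. This contradicts $\alpha\le1/2$. ∎

## 8. Proof of Corollaries 1, 2 and 3.

### 8.1. Proof of Corollary 1.

Both hypotheses are invariant under the maps $Y\mapsto tY+v$ with $t>0$ and $v\in V$. These maps form an amenable group, with maximal invariant $U$. By the Hunt–Stein theorem [Lehmann and Romano (2005), Sections 8.5 and 6.5], any test can be replaced by an invariant one whose level is no larger and whose minimal power is no smaller.

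Hence, if $\Theta$ is $(a,b)$-detectable, there is a function $\phi$ with values in $[0,1]$ such that $\mathbb E_0\phi(U)\le a$ and $\mathbb E_\theta\phi(U)\ge1-b$ on $\Theta$. For every $\pi$,

$$1-a-b\le\Big\langle\phi,\int\ell_\theta\,d\pi-1\Big\rangle\le\sqrt a\,\Big\|\int\ell_\theta\,d\pi-1\Big\|.$$

This proves (i).

Assume now that $\chi^2(\Theta)>0$. Let $h$ be the element of least norm in the closed convex hull of $\{\ell_\theta-1:\theta\in\Theta\}$. Then $h$ is centered, $\|h\|^2=\chi^2(\Theta)$, and $\langle h,\ell_\theta-1\rangle\ge\|h\|^2$ on $\Theta$. Thus $g=h/\|h\|$ satisfies $\mathbb E_\theta g(U)\ge\chi^2(\Theta)^{1/2}$ for all $\theta\in\Theta$.

Theorem 2 gives the first assertion of (ii). The second follows from (i) when $c_0$ is small enough. For (iii), choose $\gamma_1\ge\gamma_0$ such that $C_0(\alpha\beta)^{-1/2}(2/\gamma_1^2)^{1/8}<\sqrt\eta$. ∎

### 8.2. Proof of Corollary 2.

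Write $\kappa=\kappa(\mathcal C)\vee1$. By Lemma 2, the part of degree $l$ of $\ell_{rx}$ is $b_l(r)Z_l(x,\cdot)$. Hence

$$\chi^2(r\mathcal C)=\inf_\pi\sum_{l\ge1}b_l(r)^2A_l(\pi).$$

Some $\pi$ satisfies $A_l(\pi)\le(2\kappa)^l$ for all $l$. By (8), $\chi^2(r\mathcal C)\le\sum_{l\ge1}(4\kappa r^2/N)^l$. For $r^2=c(\alpha,\beta)N/\kappa$, Corollary 1(i) shows that $r\mathcal C$ is not $(\alpha,\beta)$-detectable. This is the lower bound.

For the upper bound, let $\gamma_1=\gamma_1(\alpha,\beta,1)$. There is nothing to prove if $\kappa\le6e\gamma_1^2$. Otherwise put $r^2=6eN/\kappa\le N/\gamma_1^2$. For each $\pi$ there is an $l$ with $A_l(\pi)\ge(\kappa/2)^l$. Since $A_l(\pi)\le2^{N+l}$ and $\kappa\ge8$, this $l$ is at most $N$. By (10), $b_l(r)^2A_l(\pi)\ge1$. Thus $\chi^2(r\mathcal C)\ge1$, and Corollary 1(iii) with Theorem 1 gives $\rho(\mathcal C)\le\gamma_1r$. ∎

### 8.3. Proof of Corollary 3(i).

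Here and in Section 8.4, constants may depend on $\alpha,\beta,p,s,R,\tau$. We have $\theta=\sqrt nf/\tau$. Put

$$u=|\theta|^2/n=|f|^2/\tau^2,\qquad w_q=J^{-1}\sum_{i\in I}|\theta_i|^q.$$

For $f\in\mathcal E_{p,s}(R)$ we have $w_p\le Cn^{-p\bar s}$.

Suppose that $\theta\notin\mathcal G(\beta)$. Both models satisfy $\mathbb EH_m(\varepsilon)^2\le C/n$, so the failure of (5) gives

$$u-w_2\le Cn^{-1/2}(1+u),\qquad w_4-3w_2^2\le Cn^{-1/2}(1+u)^2.$$

For $n$ large it follows that

$$u\le2w_2+Cn^{-1/2},\qquad w_4\le C(w_2^2+n^{-1/2}).$$

If $p\ge2$, then $w_2\le w_p^{2/p}\le Cn^{-2\bar s}$. If $p<2$, Hölder's inequality gives $w_2^{4-p}\le w_p^2w_4^{2-p}$. According to whether $w_2^2\ge n^{-1/2}$ or not, we obtain

$$w_2\le Cn^{-2\bar s}\qquad\text{or}\qquad w_2\le Cn^{-(4p\bar s+2-p)/(8-2p)}.$$

The larger of these two powers of $n$ is $v_n$. In all cases $v_n\ge n^{-1/2}$, so $u\le Cv_n$. Theorem 1 concludes the proof. ∎

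### 8.4. Proof of Corollary 3(ii).

We use the following moment matching bound.

**LEMMA 3.** *Let $\xi$ be a symmetric random variable, independent of $\varepsilon_1$, with $|\xi|\le1/4$ and variance $v>0$. Suppose that its first $j-1$ moments are those of $\mathcal N(0,v)$, where $j\ge4$. Then the chi-square divergence of the law of $\xi+\varepsilon_1$ from $\mathcal N(0,1+v)$ is at most $2\cdot4^j(\mathbb E|\xi|^j)^2$.*

Draw the $\theta_i$ independently with the law of $\xi$. By Lemma 3 and independence, the law of $Y$ is within

$$\tfrac12\Big(\exp\big[2n4^j(\mathbb E|\xi|^j)^2\big]-1\Big)^{1/2}\tag{13}$$

in total variation of $\mathcal N(0,(1+v)\sigma^2I_n)$, which belongs to the null hypothesis. It is therefore enough to find $\xi$ with two properties: (13) is at most $(1-\alpha-\beta)/2$ for large $n$, and, with probability tending to 1, $f=\tau\theta/\sqrt n$ lies in $\mathcal E_{p,s}(R)$ and satisfies $|f|^2\ge cv_n$. Note that $f\in\mathcal E_{p,s}(R)$ whenever

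$$n^{-1}\sum_i|\theta_i|^p\le(R/\tau)^pn^{-p\bar s}.\tag{14}$$

*Case $p\ge2$ or $\bar s\le1/8$.* Fix an even $j\ge4$ with $2j\bar s>1$. Gauss–Hermite quadrature provides a bounded symmetric variable $\xi_0$ whose first $j-1$ moments are standard Gaussian. Take $\xi=\eta n^{-\bar s}\xi_0$ with $\eta>0$ small. Then (14) holds and (13) tends to 0. By the law of large numbers, $|f|^2/v_n\to\eta^2\tau^2$ in probability.

*Case $p<2$ and $\bar s>1/8$.* Define $h_n$ and $q_n$ by $h_n^{4-p}=n^{p\bar s-1/2}$ and $q_n=n^{-1/2}h_n^{-4}$. The assumptions give $n^{-1/8}\le h_n\le1$, hence $n^{-1/2}\le q_n\le1$. Moreover,

$$q_nh_n^p=n^{-p\bar s},\qquad q_nh_n^2=v_n,\qquad q_nh_n^4=n^{-1/2}.$$

Let $\xi$ take each of the values $\pm\eta h_n$ with probability $q_n/2$, and be 0 otherwise. With $j=4$, the exponent in (13) equals $512\eta^8$. With probability tending to 1, the number of nonzero $\theta_i$ lies between $nq_n/2$ and $2nq_n$. On this event $|f|^2\ge\eta^2\tau^2v_n/2$. For $\eta$ small, (14) also holds on this event and (13) is small enough. ∎

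To justify the comment on Hölder balls, use the prior of the first case with $s$ in place of $\bar s$, and let $f=\sigma\theta$ with $\sigma$ fixed. For small $\eta$ we have $|f_i|\le Rn^{-s}/2$. Let $F$ interpolate the points $(i/n,f_i)$ linearly and be constant on $[0,1/n]$. Then

$$|F(x)-F(y)|\le Rn^{-s}\min(1,n|x-y|)\le R|x-y|^s.$$

Moreover $n^{-1}|f|^2\ge cn^{-2s}$ with probability tending to 1, while (13) tends to 0.

## 9. Proof of the lemmas.

### 9.1. Proof of Lemma 1.

The gradients of the $h_l$ are harmonic and homogeneous of distinct degrees, hence orthogonal in $\mathbb L^2(\mu)$. By (2),

$$\|\nabla H\|^2=\sum_ll(2l+N-2)\|h_l\|^2\le\frac{\lambda_k}2\sum_l\frac lk\|h_l\|^2.$$

The same computation applied to $\nabla^jH$ gives $\|\nabla^{j+1}H\|^2\le(\lambda_k/2)\|\nabla^jH\|^2$. Thus $\lambda_k^{-j}\|\nabla^jH\|^2\le2^{-j}\sum_l(l/k)\|h_l\|^2$ for $j\ge1$. Summing over $j$ gives the result. ∎

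### 9.2. Proof of Lemma 2.

Let $X=rx+\varepsilon$ and $h\in\mathcal H_l$, so that $h(U)=h(X)|X|^{-l}$. We have

$$|X|^{-l}=\frac{2^{-l/2}}{\Gamma(l/2)}\int_0^\infty t^{l/2-1}e^{-t|X|^2/2}\,dt.$$

Completing the square and using the mean value property of $h$, we get

$$\mathbb E\big[h(X)e^{-t|X|^2/2}\big]=(1+t)^{-N/2-l}\exp\Big(-\frac{r^2t}{2(1+t)}\Big)r^lh(x).$$

Fubini's theorem applies because $h(U)$ is bounded. Put $q=(N+l-2)/2\ge1/2$. The substitution $u=t/(1+t)$ gives $\mathbb Eh(U)=b_lh(x)$ with

$$b_l=\frac{(r^2/2)^{l/2}}{\Gamma(l/2)}\int_0^1e^{-r^2u/2}u^{l/2-1}(1-u)^q\,du=\mathbb E(1-W)_+^q,\tag{15}$$

where $r^2W$ is a chi-square variable with $l$ degrees of freedom. Since $(1-W)_+\le e^{-W}$, (8) follows from the Laplace transform of $W$.

Next, $b_{l+1}=\mathbb E(1-W-W')_+^{q+1/2}$, where $r^2W'$ is an independent chi-square variable with one degree of freedom. With $a=(1-W)_+$, and because $q+1/2\ge1$,

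$$0\le a^q-(a-W')_+^{q+1/2}\le a^q(1-\sqrt a)+(q+\tfrac12)a^{q-1/2}W'\le e^{-(q-1/2)W}\big[W+(q+\tfrac12)W'\big].$$

The expectation of the right side is at most $r^{-2}(l+q+\frac12)\big(1+(2q-1)/r^2\big)^{-l/2}$. This gives (9).

Finally, let $B$ have the Beta law with parameters $l/2$ and $(N+l)/2$, whose mean is $l/(N+2l)$. By (15), Jensen's inequality and the bound $(\log\Gamma)'(t)\le\log t$,

$$b_l=\Big(\frac{r^2}2\Big)^{l/2}\frac{\Gamma((N+l)/2)}{\Gamma(N/2+l)}\,\mathbb Ee^{-r^2B/2}\ge\Big(\frac{r^2}{N+2l}\Big)^{l/2}e^{-lr^2/(2N)}.$$

This implies (10). ∎

### 9.3. Proof of Lemma 3.

Let $\zeta$ be an independent standard Gaussian variable. The Hermite polynomials $P_k(y)=\mathbb E(y+\mathrm i\sqrt{1+v}\,\zeta)^k$ form an orthogonal basis for $\mathcal N(0,1+v)$, with squared norms $k!(1+v)^k\ge k!$. They satisfy

$$\mathbb EP_k(\xi+\varepsilon_1)=\mathbb E(\xi+\mathrm i\sqrt v\,\zeta)^k.$$

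By the assumption on the moments, this quantity vanishes for $1\le k<j$. For $k\ge j$ its modulus is at most $2^k\sqrt{k!}\,\mathbb E|\xi|^k$, because $v^{k/2}\le\mathbb E|\xi|^k$ and $\mathbb E|\zeta|^k\le\sqrt{k!}$.

The likelihood ratio is bounded, so Parseval's identity applies. It bounds the divergence by

$$\sum_{k\ge j}4^k(\mathbb E|\xi|^k)^2\le(\mathbb E|\xi|^j)^2\sum_{k\ge j}4^k16^{j-k}\le2\cdot4^j(\mathbb E|\xi|^j)^2.\qquad∎$$
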